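# Negative-curvature normal barriers on hypograph cones, with asymptotically optimal parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that negative curvature passes from a barrier to its hypograph cone. If a regular cone $C$ has a $\nu$-normal barrier $F$ with negative curvature, then $\{(x,z): x\in C,\ 0\le z\le e^{-F(x)/\nu}\}$ has such a barrier with parameter $\frac4{27}\nu^2+O(\nu)$. The implied constant is absolute, and the coefficient $4/27$ is sharp. Consequently, every square-free hyperbolic polynomial of degree $d\ge3$ with regular hyperbolicity cone yields an algebraic cone that is not a hyperbolicity cone and whose optimal negative-curvature parameter is $\frac4{27}d^2+O(d)$. The same asymptotic formula holds for all one-sided power cones, with $d$ replaced by the reciprocal of the smallest exponent. Kriebel's answer to Tunçel's existential question is one cubic member of this family, with parameter 100. For that cone we obtain parameter 4 and the lower bound 3.39.

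## 1 The problem and the cones

Tunçel [2, Open Problem 1] asked for an algebraic convex cone, other than a hyperbolicity cone, that carries a normal barrier with negative curvature. A cone is *algebraic* if homogeneous polynomial inequalities define it, and *regular* if it is closed, convex, pointed and solid. A *$\nu$-normal barrier* for a regular cone $C$ is a convex $C^3$ function $F$ on $\operatorname{int}C$ that tends to $+\infty$ at the boundary and satisfies

$$F(tx)=F(x)-\nu\log t,\qquad |D^3F(x)[u,u,u]|\le2\|u\|_x^3,$$

where $\|u\|_x^2=D^2F(x)[u,u]$. It has *negative curvature* [3, Definition 1] if

$$D^3F(x)[h,u,u]\le0\qquad(x\in\operatorname{int}C,\ h\in C,\ u\text{ arbitrary}).\tag{1}$$

Let $\vartheta(C)$ be the infimum of the parameters of such barriers. Kriebel [1, Theorem 1] answered the question with the cone $\{(x,y,z)\ge0:xy^2\ge z^3\}$, proving that $-25\log(z(xy^2-z^3))$ is a 100-normal barrier satisfying (1).

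**Theorem 1.** *There is an absolute positive integer $L$ with the following properties.*

*(a) Let $F$ be a $\nu$-normal barrier with negative curvature for a regular cone $C$. Put $m=e^{-F/\nu}$, extended by zero to $\partial C$. Then $K=\{(x,z):x\in C,\ 0\le z\le m(x)\}$ is regular and*

$$\vartheta(K)\le\tfrac4{27}\nu^2+L\nu.$$

*(b) Let $P$ be a hyperbolic polynomial of degree $d\ge3$ whose closed hyperbolicity cone $C$ is regular, with $P>0$ on $\operatorname{int}C$. Assume $\nabla P\ne0$ at some point of $\partial C$. Then*

$$K_P=\{(x,z):x\in C,\ z\ge0,\ P(x)\ge z^d\}$$

*is a regular algebraic cone, is not a hyperbolicity cone, and satisfies*

$$\tfrac4{27}d^2<\vartheta(K_P)\le\tfrac4{27}d^2+Ld.$$

*The function $-\log\big((P-z^d)P^{Ld-1}z^{Ld^2}\big)$ is also a normal barrier for $K_P$ with negative curvature.*

*(c) Let $n\ge2$, let $\alpha_1,\dots,\alpha_n>0$ have sum 1, and put $p=1/\min_i\alpha_i$. The cone $K_\alpha=\{(x,z)\ge0:z\le\prod_i x_i^{\alpha_i}\}$ satisfies*

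$$\tfrac4{27}p^2<\vartheta(K_\alpha)\le\tfrac4{27}p^2+Lp.$$

*(d) For $P=xy^2$, the unscaled function $-\log(z(xy^2-z^3))$ is a 4-normal barrier with negative curvature, and $3.39<\vartheta(K_P)\le4$.*

The gradient hypothesis in (b) holds for $xy^{d-1}$. It also holds for every square-free $P$, because the singular locus then has codimension at least two. Thus (b) covers the one-sided geometric-mean and root-determinant cones.

Güler [5] proved that $-\log P$ is a $d$-normal barrier with negative curvature when $P$ is hyperbolic of degree $d$ with regular cone; see also [3, Section 6]. The closest earlier work is [1], which treats one cone and gives no lower bound. The three-dimensional cones $K_\alpha$ occur in Hildebrand's classification [9]. Without condition (1), much smaller parameters are available: Roy and Xiao [6, Theorem 2] obtain $n+1$ for $K_\alpha$. Barriers for root-determinant hypographs are given in [7], and the optimal parameter of the two-sided three-dimensional power cone is determined in [8], again without (1). By (c), imposing (1) on the one-sided geometric-mean cone raises the optimal parameter from at most $n+1$ to $\frac4{27}n^2+O(n)$.

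## 2 Geometry and normality

Let $F$ be as in (a). Fix $x\in\operatorname{int}C$, put $f=F/\nu$, and write

$$\langle u,v\rangle=D^2f(x)[u,v],\quad |u|^2=\langle u,u\rangle,\quad\bar u=-Df(x)[u],\quad T=-\tfrac12D^3f(x).$$

Homogeneity gives $|x|=1$, $\bar u=\langle x,u\rangle$ and $T[x,u,v]=\langle u,v\rangle$. Condition (1) says that $T[h,\cdot,\cdot]\succeq0$ for $h\in C$. Since $D^2m[u,u]=m(\bar u^2-|u|^2)\le0$, the continuous homogeneous function $m$ is concave. Hence $K$ is regular, with interior $\{x\in\operatorname{int}C,\ 0<z<m(x)\}$.

We use the following standard facts about normal barriers [10, Chapter 4]. The Hessian is positive definite, $\nu\ge1$, and

$$\|u\|_x<1\ \Rightarrow\ x+u\in\operatorname{int}C,\qquad\|h\|_x\le-DF(x)[h]\quad(h\in C).\tag{2}$$

For $h\in\operatorname{int}C$, put $k=h-x$, $R=\|k\|_x=\sqrt\nu|k|$ and $E=F(h)-F(x)-DF(x)[k]$. Then $E\ge R-\log(1+R)$. These facts imply

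$$R^2\le2E(1+R),\qquad R\le2E+1,\qquad T[h,u,u]\ge e^{-1-E}|u|^2.\tag{3}$$

The first two inequalities follow from $E\ge\int_0^Rs(1+s)^{-1}ds$. For the third, let $a>0$ be maximal with $h-ax\in C$, so that $T[h,u,u]\ge a|u|^2$. We may assume $a<1$. Then $x+k/(1-a)\in\partial C$, and (2) gives

$$E=\int_0^1(1-s)\|k\|_{x+sk}^2\,ds\ge\int_0^1\frac{(1-s)(1-a)^2}{(1-(1-a)s)^2}\,ds=-\log a-(1-a).$$

The next lemma reduces self-concordance to the curvature inequality.

**Lemma 2.** *Let $G$ be a logarithmically homogeneous $C^3$ function on the interior of a regular cone $K$, satisfying (1) on $K$. Suppose that $G\to+\infty$ at $\partial K$, and that $e^{-G(q+tu)}=O(1-t)$ as $t\uparrow1$ whenever $q\in\operatorname{int}K$ and $q+u\in\partial K$. Then $G$ is a normal barrier.*

*Proof.* Homogeneity gives $D^3G(q)[q]=-2D^2G(q)$, so $G$ is convex by (1). Let $q+u\in\partial K$ and $g(t)=G(q+tu)$. Applying (1) to the direction $q+u=(q+tu)+(1-t)u$ gives $(1-t)g'''\le2g''$. Thus $g''(t)\le g''(0)(1-t)^{-2}$, and

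$$g(t)\le-\|u\|_q^2\log(1-t)+O(1).$$

The growth hypothesis forces $\|u\|_q\ge1$. Hence the open unit ball of $\|\cdot\|_q$ about $q$ lies in $K$. Pointedness makes $D^2G(q)$ positive definite, and $\|u\|_q\,q\pm u\in K$ for every $u$. Condition (1) in these two directions gives $|D^3G(q)[u,v,v]|\le2\|u\|_q\|v\|_q^2$. ∎

The function $-\log(z(xy^2-z^3))$ satisfies (1) by [1, Theorem 1], and the polynomial inside the logarithm vanishes on the boundary. Lemma 2 therefore proves the upper bound in (d).

For the general cone $K$, put $r=\log(m(x)/z)=-f(x)-\log z>0$ and

$$G(x,z)=b\,(f(x)-\log z)+\Phi(\sigma),\qquad\sigma=\lambda r.\tag{4}$$

Let $A=9000$, and let $L_0\ge36$ exceed an absolute threshold determined in Section 3. We use two choices of $(\lambda,b,\Phi)$.

**Choice I.** Take $\lambda=\nu+A$ and $b=\frac2{27}\lambda^2+L_0\lambda$. Let $\Phi$ vanish for $\sigma\ge145/27$ and have second derivative

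$$U(\sigma)=\begin{cases}\sigma^{-2}-\frac1{27},&0<\sigma\le5,\\[2pt]\frac{27}{1250}\left(\frac{145}{27}-\sigma\right)^2,&5\le\sigma\le\frac{145}{27}.\end{cases}$$

Both formulas give $U(5)=2/675$ and $U'(5)=-2/125$, so $\Phi$ is $C^3$. Moreover,

$$0\le U\le\sigma^{-2},\qquad-U'\ge U,\qquad-\tfrac1{27}\le U+\tfrac12\sigma U'\le0.\tag{5}$$

Indeed, on $(0,5]$ we have $U+\sigma U'/2=-1/27$ and

$$-U'-U=\frac{(\sigma-3)^2(\sigma+6)}{27\sigma^3}.$$

On the second interval, $U\le2/675<\sigma^{-2}$ and $-U'/U=2/(145/27-\sigma)>1$, while $U+\sigma U'/2$ increases to zero.

**Choice II.** Take $\lambda=\nu$, $b=L_0\nu^2$ and $\Phi(\sigma)=-\log(1-e^{-\sigma})$.

In both cases $G$ is logarithmically homogeneous with parameter $2b$. Since $e^{-\Phi(\sigma)}=O(\sigma)$ and $r\le(m-z)/z$, the function $e^{-G}$ is at most a constant times $m^bz^{b-1}(m-z)$. At a boundary point of $K$, either $z=0$, or $m$ is differentiable and $z=m$. The boundary hypotheses of Lemma 2 follow, so only (1) remains to be proved.

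## 3 The negative-curvature estimate

All implied constants in this section are absolute and independent of $L_0$. Fix $(x,z)\in\operatorname{int}K$ and set

$$\psi=-\lambda\Phi'(\sigma),\qquad V=\lambda^2\Phi''(\sigma),\qquad Z=-\lambda^3\Phi'''(\sigma).$$

These numbers are nonnegative. For $\hat h=(h,\eta z)\in K$ and an arbitrary $\hat u=(u,\gamma z)$, put

$$\kappa=\bar h-\eta,\qquad\mu=\bar u-\gamma,\qquad\chi=\langle h,u\rangle-\eta\gamma.$$

Then $Dr[\hat h]=\kappa$, $Dr[\hat u]=\mu$ and $D^2r[\hat h,\hat u]=-\chi$. By the chain rule, $Q:=-D^3G[\hat h,\hat u,\hat u]$ equals

$$Q=2(b+\psi)T[h,u,u]+2(b-\psi)\eta\gamma^2+V\big(\kappa(|u|^2-\gamma^2)+2\mu\chi\big)+Z\kappa\mu^2.\tag{6}$$

We must show $Q\ge0$. If $V=0$, then $\psi=Z=0$ and this is clear. Assume $V>0$.

By linearity in $\hat h$, two kinds of directions suffice. The first has $\eta=0$ and $0\ne h\in C$. The second has $\eta=1$, $h\in\operatorname{int}C$ and $m(h)=z$. For the second kind, $h\ne x$, and the quantities of Section 2 satisfy

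$$\bar k=\kappa,\qquad E=\nu(r+\kappa)>0.\tag{7}$$

For either kind, the vector $v=u-\gamma x$ has $\bar v=\mu$ and

$$\begin{gathered}|u|^2-\gamma^2=2\gamma\mu+|v|^2,\qquad\chi=\kappa\gamma+\langle h,v\rangle,\\ T[h,u,u]=\bar h\gamma^2+2\gamma\langle h,v\rangle+T[h,v,v].\end{gathered}\tag{8}$$

**Scalar bounds.** Put $\Pi=Z/V-2V/(b+\psi)$. At least one of the following holds:

$$\sigma\le1,\qquad\Pi\ge18\nu,\qquad12\nu\psi^2\le bV;\tag{9}$$

$$\Pi\ge\nu,\qquad2\psi\le b,\qquad2V\le Ab.\tag{10}$$

For Choice I, (5) gives $\psi\le1/r$, $V\le1/r^2$ and $Z\ge\lambda V$. If $\sigma\le1/18$, then also $\psi\ge1/r-\lambda$, $2V\ge1/r^2$ and $Z=2/r^3$. Since $b\ge36\lambda$,

$$\Pi\ge\frac2r-\frac2{r+18\lambda r^2}=\frac{36\lambda}{1+18\sigma}\ge18\nu,$$

and (9) follows. If $\sigma\ge1/18$, then $\psi\le18\lambda$ and $2V\le648\lambda^2\le Ab$. Thus $\Pi\ge\lambda-A=\nu$, giving (10).

For Choice II, we have $\psi=\nu/(e^\sigma-1)$ and

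$$V=\psi(\psi+\nu),\qquad Z=(2\psi+\nu)V,\qquad\Pi=\nu+\frac{2\psi(b-\nu)}{b+\psi}.$$

Since $b\ge36\nu^2$, (9) holds when $\psi\ge18\nu$, and (10) holds otherwise.

**Directions with $\eta=0$ or $\nu\kappa\ge A$.** Here $\kappa>0$. Put $\zeta=\langle h,v\rangle/\bar h$. By (2), $|h|\le\sqrt\nu\,\bar h$, so $|\zeta|\le\sqrt\nu|v|$. Cauchy–Schwarz for $T[h,\cdot,\cdot]$, applied to $u$ and $x$, gives $T[h,u,u]\ge\bar h(\gamma+\zeta)^2$. Substituting this, (8) and $\bar h=\eta+\kappa$ into (6) yields

$$\begin{aligned}Q\ge{}&\eta\big[2(b+\psi)(\gamma+\zeta)^2+2(b-\psi)\gamma^2+2V\mu\zeta\big]\\&+\kappa\big[2(b+\psi)(\gamma+\zeta)^2+4V\mu(\gamma+\zeta)-2V\mu\zeta+V|v|^2+Z\mu^2\big].\end{aligned}$$

Minimizing each bracket over $\gamma$ gives

$$Q\ge\eta\Big(b-\frac{\psi^2}b\Big)\zeta^2+V\big[2(\eta-\kappa)\mu\zeta+\kappa(|v|^2+\Pi\mu^2)\big].\tag{11}$$

Since $\Pi\ge\nu$, we have $|v|^2+\Pi\mu^2\ge2|\mu\zeta|$. This settles $\eta=0$. From now on $\eta=1$.

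Suppose (10) holds, so that $b-\psi^2/b\ge b/2\ge V/A$. If $\kappa\ge1/2$, then $|1-\kappa|\le\kappa$ and the bracket in (11) is nonnegative. If $\kappa\le1/2$, then

$$Q\ge V\big(\zeta^2/A-2|\mu\zeta|+A\mu^2\big)\ge0.$$

Suppose instead that (9) holds. Then $E\le1+\nu\kappa$, so (3) gives $|k|\le3\sqrt\nu\,\kappa$. Consequently

$$2(1-\kappa)\mu\zeta\ge-6\sqrt\nu\,\kappa|\mu||v|\ge-\kappa\big(\tfrac12|v|^2+18\nu\mu^2\big).$$

For $\kappa\ge1$ the first inequality uses $|\zeta|\le\sqrt\nu|v|$. For $\kappa\le1$ it uses $(1+\kappa)\mu\zeta=\mu^2+\mu\langle k,v\rangle$. Also, since $|h|\le1+|k|$,

$$\zeta^2\le\frac{2+18\nu\kappa^2}{(1+\kappa)^2}|v|^2\le6\nu\kappa|v|^2.$$

Thus (11) gives $Q\ge\kappa|v|^2(V/2-6\nu\psi^2/b)\ge0$.

**Directions with $\nu\kappa<A$, when $\sigma\le6$.** Put $N=T[h,u,u]+\gamma^2$ and $B=r+\kappa>0$. Now $E\le A+6$, so (3) and (7) give

$$R=O(1),\qquad|k|^2+|\kappa|=O(1/\nu),\qquad|u|^2+|v|^2+\gamma^2=O(N).\tag{12}$$

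We first estimate the singular part of (6). Let $Q_0$ be that expression with $(b,\psi,V,Z)$ replaced by $(0,r^{-1},r^{-2},2r^{-3})$. With $w=\gamma+\mu/r$, expansion using (8) gives the identity

$$Q_0=\frac{2Bw^2+2\langle k,v\rangle(w+\gamma)+2T[h,v,v]-|v|^2}r+\frac{B|v|^2}{r^2}-2\gamma^2.$$

By (3), $|k|^2\le2B(1+R)$, so $2Bw^2+2\langle k,v\rangle w\ge-(1+R)|v|^2$. By (2), $Rx+k\in C$, so $T[h,v,v]\ge(1-R)|v|^2$. As $|k|\le R$, the first numerator is at least $-R|v|(3|v|+2|\gamma|)$. Completing the square in $|v|/r$ gives

$$Q_0\ge-\frac{R^2}{4B}(3|v|+2|\gamma|)^2-2\gamma^2\ge-O(\nu)N,\tag{13}$$

because $R^2/B\le2\nu(1+R)$.

Next we bound $\mu\chi$. Cauchy–Schwarz gives $\langle h,u\rangle^2\le(1+\kappa)T[h,u,u]$, hence

$$\chi^2\le(2+\kappa)N.\tag{14}$$

Writing $u=\bar ux+u_0$ with $\bar u_0=0$, we obtain from (3)

$$T[h,u,u]=(1+\kappa)\bar u^2+2\bar u\langle k,u_0\rangle+T[h,u_0,u_0]\ge\big(1+\kappa-e^{1+E}|k|^2\big)\bar u^2.$$

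By (12), it follows that $\mu^2\le2\bar u^2+2\gamma^2\le(2+O(1/\nu))N$. Therefore

$$|\mu\chi|\le(2+O(1/\nu))N.\tag{15}$$

Finally, put

$$\theta=-\tfrac12\sigma^3\Phi''',\qquad\psi_1=\lambda\big(-\Phi'+\tfrac12\sigma^2\Phi'''\big),\qquad V_1=\lambda^2\big(\Phi''+\tfrac12\sigma\Phi'''\big).$$

Then $(\psi,V,Z)=\theta(r^{-1},r^{-2},2r^{-3})+(\psi_1,V_1,0)$, so

$$Q=\theta Q_0+2bN+2\psi_1(T[h,u,u]-\gamma^2)+V_1\big(\kappa(|u|^2-\gamma^2)+2\mu\chi\big).$$

For both choices, $\Phi+\log\sigma$ has three bounded derivatives on $(0,6]$. The expressions $\psi_1$ and $V_1$ vanish for $-\log\sigma$. Hence $0\le\theta=O(1)$, $\psi_1=O(\nu)$ and $V_1=O(\nu^2)$. Equations (12), (13) and (15) give

$$Q\ge\big(2b-4|V_1|-O(\nu)\big)N.$$

For Choice I, (5) gives $|V_1|\le\lambda^2/27$, so $2b-4|V_1|\ge2L_0\lambda$. For Choice II, $2b=2L_0\nu^2$. In both cases $Q\ge0$ once $L_0$ exceeds an absolute constant.

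**Directions with $\nu\kappa<A$, when $\sigma>6$.** Since $V>0$, this occurs only for Choice II. Here $E=\sigma+\nu\kappa$, $|\kappa|\le A$, and

$$\psi=O(\nu),\qquad V=O(\nu^2e^{-\sigma}),\qquad Z=O(\nu^3e^{-\sigma}).$$

Inequality (14) still holds. Together with (3), it shows that $|u|^2$, $\gamma^2$, $\mu^2$ and $\chi^2$ are all $O(e^EN)$. Thus (6) gives

$$Q\ge\big(2b-O(\nu)-O(\nu^2)(1+|\nu\kappa|)e^{\nu\kappa}\big)N.$$

The function $(1+|s|)e^s$ is bounded on $(-\infty,A]$, so again $Q\ge0$ for large $L_0$.

This proves (1) for both choices, and Lemma 2 makes $G$ a $2b$-normal barrier. Choice I has parameter $\frac4{27}(\nu+A)^2+2L_0(\nu+A)$, which proves (a). The upper bounds in (b) and (c) follow by taking $F=-\log P$ and $F=-p\sum_i\alpha_i\log x_i$. The latter is $p$-normal with negative curvature because every $p\alpha_i\ge1$. Choice II with $F=-\log P$ and $L_0=L$ is the polynomial-logarithmic barrier in (b).

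## 4 Excluding smaller parameters

**Proposition 3.** *Let $K$ and $m$ be as in Theorem 1(a). Suppose that $a_0\in\partial C$, $a\in\operatorname{int}C$ and $p>1$ satisfy $m(a_0+sa)/s^{1/p}\to1$ as $s\downarrow0$. Then every $\vartheta$-normal barrier $G$ for $K$ with negative curvature has*

$$\vartheta\ge\tfrac4{27}p^2+\tfrac{14}{27}.$$

*If $p=3$, then $\vartheta\ge(\sqrt{457}-1)/6>3.39$.*

For (b) and (d), choose $a_0\in\partial C$ with $\nabla P(a_0)\ne0$. The functional $DP(a_0)$ is nonzero and nonnegative on $C$, so some interior point $a$ has $DP(a_0)[a]=1$. The hypothesis then holds with $p=d$. For (c), with $\alpha_1$ smallest, take $a_0=(0,1,\dots,1)$ and $a=(1,\dots,1)$. The proposition thus gives all the lower bounds in Theorem 1.

*Proof.* **Passage to an invariant limit.** In this proof $x,y,z$ are scalars. Put

$$\Omega=\{x,y>0,\ 0<z<x^{1/p}y^{1-1/p}\},\qquad\Lambda_\tau(x,y,z)=(e^{-p\tau}xa+ya_0,\ e^{-\tau}z).$$

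As $\tau\to\infty$, $e^\tau m(e^{-p\tau}xa+ya_0)$ tends to $x^{1/p}y^{1-1/p}$, locally uniformly for $x,y>0$. So $\Lambda_\tau$ eventually maps each compact subset of $\Omega$ into $\operatorname{int}K$.

Let $G_\tau=G\circ\Lambda_\tau$. Applying (2) to $\Lambda_\tau(q\pm u)$ for small $u$ gives $|DG_\tau(q)[u]|\le\vartheta$ and $D^2G_\tau(q)[u,u]\le\vartheta^2$. With self-concordance, this bounds the first three derivatives of $G_\tau$ on compact sets, uniformly for large $\tau$. Fix $q_0\in\Omega$. By Arzelà–Ascoli, the averages

$$\frac1S\int_S^{2S}\big(G_\tau-G_\tau(q_0)\big)\,d\tau$$

converge in $C^2_{\rm loc}(\Omega)$ along some sequence $S\to\infty$. The limit $\Gamma$ is logarithmically homogeneous with parameter $\vartheta$ and has locally Lipschitz Hessian.

Conditions (1) and (2) pass to the averages and the limit, first for $h\in\Omega$ and then by continuity. They give, for $h\in\overline\Omega$,

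$$-D\Gamma(\cdot)[h]\text{ is convex},\qquad D^2\Gamma[h,h]\ge0,\qquad-D\Gamma[h]\ge0.$$

We also have

$$-D\Gamma(q)[h]\ge1\quad\text{if }q\in\Omega,\ h\in\overline\Omega,\ q-h\in\partial\Omega.\tag{16}$$

To see this, take $s>1$ close to 1 and $h'\in\Omega$ sufficiently close to $sh$. The point $q-h'$ either has $z<0$, or has $x,y>0$ and $z>x^{1/p}y^{1-1/p}$. Hence $\Lambda_\tau(q-h')\notin K$ for large $\tau$, and (2) gives $-DG_\tau(q)[h']\ge1$. Averaging and taking limits proves (16).

For $0\ne h\in\overline\Omega$, the function $-1/D\Gamma(\cdot)[h]$ is therefore positive. It is homogeneous of degree one and has convex superlevel sets, so

$$-1/D\Gamma(\cdot)[h]\ \text{ is concave on }\Omega.\tag{17}$$

Composition with $\operatorname{diag}(e^{-ps},1,e^{-s})$ shifts $\tau$ by $s$. It changes the gradient of the average by $O(1/S)$, and hence changes $\Gamma$ by a constant. That constant is continuous and additive in $s$. Together with homogeneity, this gives

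$$\Gamma=-a_1\log x-a_2\log y+\Psi(r),\qquad r=\log\frac{x^{1/p}y^{1-1/p}}z,\qquad a_1+a_2=\vartheta.$$

Put $H=\vartheta-\Psi'(r)=-x\Gamma_x-y\Gamma_y$.

**Two line restrictions.** Along $(1,s,s)$, $0<s<1$, we have $s=e^{-pr}$ and $-\Gamma_x=a_1-\Psi'(r)/p$. Thus $H$ is a convex function of $e^{-pr}$. In the variable $\xi=e^r-1$, this says

$$(1+\xi)H''+(p+1)H'\ge0\quad\text{almost everywhere.}\tag{18}$$

The point $q=\xi(1,1,0)+(1,1,1)$ has $r=\log(1+\xi)$. Define

$$\beta(\xi)=-\xi D\Gamma(q)[(1,1,0)],\qquad M(\xi)=-D\Gamma(q)[(1,1,1)],\qquad w=1+1/\xi.$$

Then $\beta+M=\vartheta$ and $H=w\beta$, and (16) gives $\beta,M\ge1$. By (17), $1/M$ is concave on $(0,\infty)$, and it is bounded below by $1/(\vartheta-1)$. It is therefore nondecreasing, and each of its tangent lines has value at least $1/(\vartheta-1)$ at zero. With $j=\xi\beta'/M$, these statements give

$$0\le j<1,\qquad\Theta:=\frac M{1-j}\le\vartheta-1,\qquad\beta\ge1+\Theta j,\qquad\xi^2\beta''\le-2j^2M\ \text{ a.e.}$$

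Substituting $H=w\beta$ into (18) and multiplying by $\xi^2$ yields

$$(p+1-2w)\beta\le w\xi\beta'\big((p+1)\xi-2\big)+w^2\xi^3\beta''.$$

For almost every $w\in(1,(p+1)/2)$, it follows that

$$(p+1-2w)(1+\Theta j)\le wj\,\Theta(1-j)\big((p+1)\xi-2-2w\xi j\big).$$

With $g=wj$ and $\xi=1/(w-1)$, this rearranges to

$$w(w-1)(p+1-2w)\le\Theta\,g(1-g)(p+1-2g).\tag{19}$$

The left side is positive and $0\le g<w<(p+1)/2$, so $g<1$. Setting $s=1-2g$,

$$g(1-g)(p+1-2g)=\tfrac14(1-s^2)(p+s)\le\tfrac14(p+|s|-ps^2)\le\tfrac14\Big(p+\frac1{4p}\Big).$$

Let $w\to(p+2)/3$. The left side of (19) tends to $(p^3-3p+2)/27$. Hence

$$\vartheta-1\ge\frac4{27}\cdot\frac{p^3-3p+2}{p+1/(4p)}\ge\frac4{27}\Big(p^2-\frac{13}4\Big),$$

which is the first assertion.

**The cubic case.** Let $p=3$. Since $\beta$ is nondecreasing and lies in $[1,\vartheta-1]$, the function $H=w\beta$ tends to $+\infty$ as $r\to0$ and to some $H_\infty\le\vartheta-1$ as $r\to\infty$. With $\delta=H-H_\infty$, there are constants $c_1,c_2$ such that

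$$X:=-x\Gamma_x=c_1+\delta/3,\qquad Y:=-y\Gamma_y=c_2+2\delta/3,\qquad c_1+c_2=H_\infty.$$

Applying (16) to $h=(x-z^3/y^2,0,0)$ gives $X\ge1$, so $c_1\ge1$. By (17), $x/X$ is concave in $x$, and it is asymptotic to $x/c_1$. Its derivative $(X+\Psi''/9)/X^2$ is therefore at least $1/c_1$. Equivalently,

$$\Psi''\ge3\delta+\delta^2/c_1.$$

Similarly, $y/Y$ is concave in $y$, and (16) gives $0<y/Y\le y-\sqrt{z^3/x}$. Its derivative is therefore at most 1, that is, $Y+4\Psi''/9\le Y^2$. At a point where $\delta=4$, the two inequalities give

$$c_2\ge\tfrac16\Big(\sqrt{201+256/c_1}-13\Big).$$

The function $c+\frac16\sqrt{201+256/c}$ increases for $c\ge1$, since its derivative is at least $1-64/(3\sqrt{457})>0$. Thus $\vartheta\ge1+c_1+c_2\ge(\sqrt{457}-1)/6$. ∎

## 5 Excluding every hyperbolicity polynomial

It remains to prove the algebraic assertions in (b). For $a\in\operatorname{int}C$, the polynomial $t\mapsto P(x+ta)$ is real-rooted. So $x\in C$ exactly when all its coefficients are nonnegative. These coefficients are homogeneous in $x$, and hence $K_P$ is algebraic.

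For non-hyperbolicity we extend the divisibility argument of [1, Section 4]. Since $P$ has a zero with nonzero gradient, one of its irreducible factors has multiplicity one. Eisenstein's criterion shows that $z^d-P$ is irreducible in $\mathbb R(x)[z]$.

Suppose $K_P$ is the closed hyperbolicity cone of a polynomial $W$, with direction $(a,s)\in\operatorname{int}K_P$. Then $W$ vanishes on $\partial K_P$, in particular at $(x,P(x)^{1/d})$ for all $x\in\operatorname{int}C$. If $W$ and $z^d-P$ were coprime in $\mathbb R(x)[z]$, a Bézout identity with cleared denominators would give a nonzero polynomial in $x$ vanishing on $\operatorname{int}C$. So $z^d-P$ divides $W$. Because it is monic in $z$, the quotient is a polynomial.

On the line $(0,1)+t(a,s)$, this factor equals $(1+ts)^d-t^dP(a)$. It vanishes at

$$t=\big(e^{2\pi i/d}P(a)^{1/d}-s\big)^{-1},$$

which is not real because $d\ge3$. This contradicts the hyperbolicity of $W$ and completes the proof of Theorem 1. ∎

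## Verification, attribution, and research status

The imported results are the standard barrier facts in Section 2, Güler's theorem, and Kriebel's curvature certificate. The last is used only for the upper bound in (d). The Hessian estimate inside Lemma 2 is the known long-step estimate [5], [4, Proposition 3.2]. Section 5 follows Kriebel's method. Rescaling at a boundary point and averaging over a commutative group are standard devices.

The constant $L$ produced by the proof is very large, so the upper bounds in (a)–(c) are sharp only in their leading term. The exact optimum for the cubic cone is not determined. The lower bounds concern barriers on the stated cones, not on lifts with auxiliary variables. The proofs use no computer calculations and have not been refereed or formally verified.
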